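# The Efficiency Limit of Generalised Least Squares in Sparse Gaussian Regression with Proportionally Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the efficiency gain of generalised least squares (GLS) is available for one coefficient of a bounded, $s$-sparse regression vector when $p/T\to\gamma\in(0,\infty)$. The errors form a known Gaussian autoregression and are independent of the stationary Gaussian covariates. The covariance matrix of the covariates is known, while their lagged autocovariances lie in an arbitrarily small neighbourhood of a separable reference design. If $s=o(\sqrt T)$, the GLS variance is locally attainable. If $\sqrt T\ll s\ll T$, no estimator attains it. The local minimax variance is then an explicit constant $V(\gamma)$, which exceeds the GLS variance and tends to the least squares variance as $\gamma\to\infty$. For serially independent reference covariates it solves $\int (f-V)/(f+\gamma V)=0$, where $f$ is the spectral density of the errors. U-statistics of increasing order approach the bound geometrically.

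**JEL classification:** C13, C22, C55

## 1 Introduction

Serial correlation in regression errors can be accommodated in the standard errors, or exploited by whitening the data. In high dimensions, Adamek, Smeekes and Wilms (2023) take the first route. Chronopoulos, Chrysikou and Kapetanios (2022), henceforth CCK, take the second. They derive a normal limit for a *debiased GLS Lasso* under the sparsity condition $s=o(\sqrt T/\log p)$, and report large gains over the *debiased Lasso*. Nobari and Gibberd (2024) give further error bounds for the whitened Lasso. We ask how far the sparsity condition can be relaxed, by any method, before the gain is lost.

For independent observations, Cai and Guo (2017) and Javanmard and Montanari (2018) show that a condition of this kind is needed for the root-$T$ rate when the covariance matrix of the covariates is unknown. When that matrix is known, the obstacle disappears: Bellec and Zhang (2022) attain the inverse Fisher information whenever $s/p\to0$ and $s\log(p/s)=o(T)$. The efficiency bounds of Janková and van de Geer (2018) and van de Geer (2019) are also based on Fisher information. This suggests that a known covariance matrix should make GLS efficiency available at nearly linear sparsity.

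Another line of work removes bias with higher-order U-statistics; see Robins et al. (2008), Liu et al. (2017), Kong and Valiant (2018) and Chen, Liu and Mukherjee (2024). For dense coefficients and $p\asymp T$, Lu (2026) obtains minimax rates under unknown covariance, and Lahiry and Tieplova (2026) obtain normal limits for debiased ridge regression with autoregressive covariates. Robins and Ritov (1997) showed, in missing data models, that a root-$T$ rate can be uniformly attainable when the information bound is not. We know of no work that identifies the optimal variance in the problem considered here.

In this paper we identify it for Gaussian data with $p/T\to\gamma$, locally around designs in which all covariates share one autocorrelation function. The logarithm in the sparsity condition can be removed, and the exponent $1/2$ cannot be raised, even with a known covariance matrix. For $\sqrt T\ll s\ll T$ the root-$T$ rate survives, but the optimal variance jumps to a constant $V(\gamma)$ that does not depend on $s$. The lower bound uses a chain of weak latent factors, whose $j$-th link matches the variance of the $j$-th bias correction.

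Section 2 presents the model and the constant $V(\gamma)$. Sections 3 and 4 contain the lower and upper bounds. Section 5 evaluates them, and Section 6 concludes. Proofs are in the Supplement.

### Setup and notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_0$ for the number of non-zero entries. Functions of the frequency $\omega$ are real and even, and $\int v$ means $(2\pi)^{-1}\int_{-\pi}^{\pi}v(\omega)\,d\omega$. We put $v[h]=\int v\cos(h\omega)$, and $\mathcal T_n(v)$ is the $n\times n$ Toeplitz matrix with entries $v[t-t']$. Constants $C,c_0,c_1,\dots$ do not depend on $T$ or on the unknown parameters.

## 2 Theoretical considerations

We observe
$$y_t=x_t'\beta+u_t,\qquad t=1,\dots,T,$$
where $x_t\in\mathbb R^p$ and $p/T\to\gamma\in(0,\infty)$. The target is $\beta_1$, and
$$\beta\in\mathcal B(s)=\{\beta:\ \|\beta\|_0\le s,\ \|\beta\|\le1\},\qquad s\ge1 .$$

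**Assumption 1.** The errors are independent of the covariates and form a centred stationary Gaussian AR($q$) process with fixed parameters, $q\ge1$ and $\phi_q\neq0$. Their spectral density is $f(\omega)=\sigma^2|1-\sum_{j=1}^q\phi_je^{\mathrm ij\omega}|^{-2}$.

Fix $\kappa\in(0,1)$ and an integer $H\ge0$. Fix also a strictly positive function $g$ with $\int g=1$ and $|g[h]|\le C\kappa^{|h|}$. Let $\Sigma$ be a $p\times p$ covariance matrix with eigenvalues in $[1/C,C]$, and let $\Theta=\Sigma^{-1}$. The *reference design* has autocovariances $g[h]\Sigma$.

**Assumption 2.** The law of $\{x_t\}$ belongs to the class $\mathcal D(\eta)$ of centred stationary Gaussian laws whose autocovariances $\Gamma_h=\mathbb E\,x_{t+h}x_t'$ satisfy
$$\Gamma_h=g[h]\Sigma\quad(|h|\le H),\qquad \|\Gamma_h-g[h]\Sigma\|\le\eta\kappa^{|h|}\quad(|h|>H).$$

Estimators may use $f,g,\Sigma,H$ and $s$. The normalised maximal risk of an estimator $\hat b$ is
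$$\mathcal R_T(\hat b;s,\eta)=\sup_{\mathcal B(s)\times\mathcal D(\eta)}\ \frac{T}{\Theta_{11}}\,\mathbb E(\hat b-\beta_1)^2 .$$

**Remark 1.** The main case is $H=0$, where only the contemporaneous covariance is known exactly. For small $\eta$ the processes are geometrically $\alpha$-mixing and thin-tailed, as in Assumptions 1–3 of CCK. Their main simulation design is the reference design with $g=1$ and $\Sigma=I$. We do not impose their conditions on the node-wise regressions. In particular, the precision matrix of the whitened covariates need not be sparse.

At the reference design, the classical normalised variances are
$$V_{\rm GLS}=\Big(\int g/f\Big)^{-1},\qquad V_{\rm OLS}=\int fg .$$
Let $\mathcal A=\{a\in L^2:\ (ag)[h]=0\text{ for }0\le h\le H\}$, and define
$$V(\gamma)=\sup_{a\in\mathcal A}\ \frac{1-\gamma^{-1}\int a^2}{\int(1-a)^2g/f}.\tag{1}$$

**Lemma 1.**

(i) $V_{\rm GLS}\le V(\gamma)\le V_{\rm OLS}$, and $V(\gamma)=V_{\rm GLS}$ if and only if $H\ge q$. If $H=0$, then $V(\gamma)\to V_{\rm OLS}$ as $\gamma\to\infty$.

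(ii) There are a continuous function $w$ and a cosine polynomial $c$ of degree at most $H$ such that
$$\int wg=1,\qquad \rho_*:=\gamma\int(w-c)^2g^2<1,\qquad \int w^2fg=(1-\rho_*)V(\gamma).\tag{2}$$

**Corollary 1.** If $g=1$ and $H=0$, then $V(\gamma)$ is the unique positive root of
$$\int\frac{f-V}{f+\gamma V}=0.\tag{3}$$
If, in addition, the errors are AR(1) with coefficient $\phi$, then
$$V(\gamma)=\frac{\sigma^2(2+\gamma)}{1+\phi^2+\sqrt{(1+\phi^2)^2+\gamma(2+\gamma)(1-\phi^2)^2}}.\tag{4}$$

**Remark 2.** Equation (3) has the form of Bruggeman's (1935) effective medium equation in dimension $1+\gamma$. Its root moves from the harmonic mean of $f$ to the arithmetic mean as $\gamma$ goes from $0$ to $\infty$.

## 3 A lower bound for all estimators

**Theorem 1.** Let Assumptions 1–2 hold and let $s/\sqrt T\to\infty$. For every $\eta>0$, every sequence of estimators $\hat b$, and every non-decreasing, left-continuous $\ell:[0,\infty)\to[0,\infty)$,
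$$\liminf_{T\to\infty}\ \sup_{\mathcal B(s)\times\mathcal D(\eta)}\mathbb E\,\ell\Big(\sqrt{T/\Theta_{11}}\,|\hat b-\beta_1|\Big)\ \ge\ \mathbb E\,\ell\big(\sqrt{V(\gamma)}\,|\xi|\big),\qquad \xi\sim N(0,1).$$
In particular, $\liminf_T\mathcal R_T(\hat b;s,\eta)\ge V(\gamma)$.

**Corollary 2.** Under the conditions of Theorem 1, consider any confidence interval whose half-length is at most $(z+o_P(1))\sqrt{\Theta_{11}V_{\rm GLS}/T}$, uniformly over the model. The upper limit of its minimal coverage is at most
$$2\Phi\big(z\sqrt{V_{\rm GLS}/V(\gamma)}\big)-1 .$$

**Remark 3.** The bound does not depend on $\eta$, so knowing the lagged autocovariances to any fixed accuracy does not restore GLS efficiency. It also applies to every larger model, for example one with $\Sigma$ or $f$ unknown.

## 4 Attaining the bound

### 4.1 A preliminary estimate

Let $\tau\to\infty$ slowly, and let $(y^0,X^0)$ be the first $n_0=\lceil T/\tau\rceil$ observations. Put
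$$b^0=\Theta X^{0\prime}y^0/n_0,\qquad \hat S=\{j:|b^0_j|>\tau/\sqrt{n_0}\},\qquad \tilde\beta_j=b_j^0\,1\{j\in\hat S\}.$$
This sample and all blocks used below are separated by gaps of $\lceil\log^2T\rceil$ observations. Final estimates are truncated to $[-1,1]$.

### 4.2 Higher-order debiasing

Divide the remaining data into $n$ blocks of length $L=\lceil\log^3T\rceil$, with $nL/T\to1$. For block $i$, let $X_i$ have rows $x_t'\Sigma^{-1/2}$, and let $\tilde u_i$ have entries $y_t-x_t'\tilde\beta$. With $w$ and $c$ from Lemma 1, define
$$G_i=L^{-1}X_i'\mathcal T_L(w-c)X_i+\big\{L^{-1}\mathrm{tr}\big(\mathcal T_L(c)\mathcal T_L(g)\big)-1\big\}I .$$
Fix $k\ge1$. Put $W_j=\mathcal T_L(w)$ for $j<k$, $W_k=I$, and $v=\Sigma^{-1/2}e_1$. The estimator is
$$\hat b_k=\tilde\beta_1+\sum_{j=0}^k(-1)^j\,\mathbb U\Big[v'G_{i_1}\cdots G_{i_j}\,L^{-1}X_{i_{j+1}}'W_j\tilde u_{i_{j+1}}\Big],\tag{5}$$
where $\mathbb U$ averages over ordered tuples of distinct blocks.

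**Theorem 2.** Let Assumptions 1–2 hold with $\eta$ sufficiently small. Let $s=o(T)$ and choose $\tau\to\infty$ with $s\tau^3=o(T)$. Then, for a constant $C_k$ independent of $\eta$,
$$\limsup_T\mathcal R_T(\hat b_k;s,\eta)\le V(\gamma)+\rho_*^k\,\{V_{\rm OLS}-V(\gamma)\}+C_k\eta .$$

**Remark 4.** The form of (5) comes from the higher-order estimators cited in the Introduction. Here the known autocovariances play two roles. They supply the control variate $c$, and they let the series end with an unweighted term that removes the bias exactly. Each correction costs $\rho_*$ times the variance of the preceding one. Whitening less than GLS does raises the first term and lowers $\rho_*$, and (2) is the optimal compromise.

### 4.3 The GLS variance when $s=o(\sqrt T)$

Now let $(y,X)$ be the remaining data, taken as one block of length $T_1$ with $T_1/T\to1$, and let $\Omega=\mathcal T_{T_1}(f)$. Adapting the programme of Javanmard and Montanari (2014), let $\hat z$ solve
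$$\min_z\ z'\Omega z\quad\text{subject to}\quad (X'z-e_1)_{\hat S}=0,\qquad\|X'z-e_1\|_\infty\le2\tau/\sqrt T.\tag{6}$$
Set $\check b=\hat z'y$ if (6) is feasible with value at most $2\Theta_{11}V_{\rm GLS}/T$. Otherwise set $\check b=e_1'\Theta X'y/T_1$.

**Theorem 3.** Let Assumptions 1–2 hold with $\eta$ sufficiently small. Let $s=o(\sqrt T)$ and choose $\tau\to\infty$ with $s^2\tau^5=o(T)$. Then
$$\limsup_T\mathcal R_T(\check b;s,\eta)\le V_{\rm GLS}+C\eta,$$
with $C$ independent of $\eta$. If $\|\Theta e_1\|_0\le s$, every estimator satisfies $\liminf_T\mathcal R_T(\hat b;s,\eta)\ge V_{\rm GLS}$.

Theorems 1–3 together give
$$\lim_{\eta\downarrow0}\ \limsup_{T\to\infty}\ \inf_{\hat b}\mathcal R_T(\hat b;s,\eta)=\begin{cases}V_{\rm GLS},&\|\Theta e_1\|_0\le s\ll\sqrt T,\\[2pt] V(\gamma),&\sqrt T\ll s\ll T,\end{cases}$$
and the same holds with $\liminf$ in place of $\limsup$.

**Remark 5.** The condition on $\Theta e_1$ keeps the classical least favourable direction inside the model; see van de Geer (2019). It is not needed in the second regime. Logarithmic factors are also known to disappear at $s\asymp\sqrt p$ in the sparse sequence model (Collier, Comminges and Tsybakov, 2017).

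## 5 Numerical illustration

Table 1 evaluates (4) and Corollary 2 at the most persistent design of CCK: $g=1$, $\Sigma=I$, $\sigma=1$ and $\phi=0.9$, with $H=0$. Here $V_{\rm GLS}=0.552$ and $V_{\rm OLS}=5.263$.

**Table 1.** Asymptotic values for $\sqrt T\ll s\ll T$.

| $\gamma$ | 0.2 | 1 | 2 | 5 | 20 |
|---|---|---|---|---|---|
| $V(\gamma)$ | 0.607 | 0.822 | 1.082 | 1.776 | 3.556 |
| $V(\gamma)/V_{\rm GLS}$ | 1.10 | 1.49 | 1.96 | 3.22 | 6.44 |
| Bound on minimal coverage at the 95% GLS length | 0.94 | 0.89 | 0.84 | 0.73 | 0.56 |

The simulations of CCK have $p/T$ between $0.2$ and $5$, with three or seven active covariates. The table shows how much of their gain must be lost in less sparse models.

## 6 Discussion

In this model, GLS efficiency beyond sparsity $\sqrt T$ requires exact knowledge of the autocovariance matrices of the covariates up to lag $q$. With fewer known lags, (1) gives the exact cost.

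We have not determined the constant in the window $s\asymp\sqrt T$, or at non-separable reference designs. The upper bounds use Gaussianity and known error parameters. Further structure on the lagged autocovariances, such as sparsity, would define a smaller model and could lower the bound.

## References

Adamek, R., S. Smeekes and I. Wilms (2023). Lasso inference for high-dimensional time series. *J. Econometrics* 235.

Bayati, M. and A. Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57.

Bellec, P. and C.-H. Zhang (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli* 28.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.

Bruggeman, D. (1935). Berechnung verschiedener physikalischer Konstanten von heterogenen Substanzen I. *Ann. Phys.* 416.

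Cai, T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Chen, X., L. Liu and R. Mukherjee (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Chronopoulos, I., K. Chrysikou and G. Kapetanios (2022). High dimensional generalised penalised least squares. arXiv:2207.07055.

Collier, O., L. Comminges and A. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.

Gray, R. (2006). *Toeplitz and Circulant Matrices: A Review.* Now Publishers.

Janková, J. and S. van de Geer (2018). Semiparametric efficiency bounds for high-dimensional models. *Ann. Statist.* 46.

Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

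Javanmard, A. and A. Montanari (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46.

Kashin, B. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR Izv.* 11.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS* 31.

Lahiry, S. and D. Tieplova (2026). Inference in high-dimensional time series regression models. arXiv:2611.39476.

Liu, L., R. Mukherjee, W. Newey and J. Robins (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Nobari, K. and A. Gibberd (2024). $\ell_1$-regularized generalized least squares. arXiv:2405.10719.

Onatski, A., M. Moreira and M. Hallin (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.

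Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

van de Geer, S. (2019). On the asymptotic variance of the debiased Lasso. *Electron. J. Stat.* 13.

van der Vaart, A. and J. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer.

---

# Supplement

Section A proves the results of Sections 2–3, Section B those of Section 4, and Section C four auxiliary lemmas.

A matrix is identified with the vector of its stacked rows, so $A\otimes J$ acts by $Y\mapsto AYJ'$. For vectors, $o_P(\cdot)$ refers to the Euclidean norm. Two sequences of laws are *close* if their total variation distance tends to zero. We use the following standard facts.

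- **(F1)** For continuous $v_i$, we have $n^{-1}\mathrm{tr}\prod_i\mathcal T_n(v_i)^{\pm1}\to\int\prod_iv_i^{\pm1}$, provided the inverted symbols are strictly positive (see Gray, 2006).
- **(F2)** Suppose two centred Gaussian laws have covariance spectra in $[1/C,C]$. Their total variation distance is at most a constant times the Frobenius distance between their covariance matrices, or between their precision matrices.
- **(F3)** A centred Gaussian $T\times p$ matrix whose covariance has bounded operator norm has norm at most $C\sqrt T$ with probability tending to one.
- **(F4)** If $\xi\in\mathbb R^n$ is centred Gaussian, and $\mathrm{Cov}(\xi)$ and $B$ have bounded norms, then $\mathbb E(\xi'B\xi-\mathbb E\xi'B\xi)^4\le Cn^2$.
- **(F5)** Relative to $N(0,I)$, a mixture of $N(\zeta,I)$ has $1+\chi^2=\mathbb E\exp(\zeta'\tilde\zeta)$. A mixture of $N(0,I+D)$ with $\|D\|\le1/2$ has $1+\chi^2=\mathbb E\det(I-D\tilde D)^{-1/2}$. Tildes denote independent copies.

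## A Proofs of Lemma 1, Corollary 1, Theorem 1 and Corollary 2

**Proof of Lemma 1.** Write $V=V(\gamma)$. Taking $a=0$ gives $V\ge V_{\rm GLS}$. For $a\in\mathcal A$,
$$1=\Big(\int(1-a)g\Big)^2\le V_{\rm OLS}\int(1-a)^2g/f,$$
so $V\le V_{\rm OLS}$. If $H=0$, the choice $a=1-f/V_{\rm OLS}\in\mathcal A$ gives $V\ge V_{\rm OLS}(1-\gamma^{-1}\int a^2)$, which proves the limit.

Consider the strictly convex quadratic functional
$$N(a)=V\int(1-a)^2g/f+\gamma^{-1}\int a^2 .$$
By (1), $N\ge1$ on $\mathcal A$. A maximising sequence in (1) is bounded, and $N\to1$ along it. Hence $N$ has a unique minimiser $a_*$ on $\mathcal A$, with $N(a_*)=1$, and $a_*$ attains (1).

The first-order condition is
$$V(1-a_*)g/f-a_*/\gamma=cg,$$
where $c$ is a cosine polynomial of degree at most $H$. In particular, $a_*$ is continuous. Put $w=V(1-a_*)/f$. Then $a_*=\gamma(w-c)g$. Since $\int a_*cg=0$,
$$\int a_*wg=\gamma^{-1}\int a_*^2=\rho_* .$$
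It follows that $\int wg=\int(1-a_*)wg+\rho_*=N(a_*)=1$, and that
$$\int w^2fg=V^2\int(1-a_*)^2g/f=V(1-\rho_*).$$
The left side is positive, so $\rho_*<1$.

If $V=V_{\rm GLS}$, then $N(0)=1$ and $a_*=0$. Thus $V/f=c$, which forces $q\le H$. Conversely, if $q\le H$, then $\int ag/f=0$ on $\mathcal A$. The denominator in (1) is then at least $\int g/f$, so $V=V_{\rm GLS}$. ∎

**Proof of Corollary 1.** Here $\int a_*=0$ and $\int w=1$, so $c=1$. Solving $wf=V\{1-\gamma(w-1)\}$ gives $w=(1+\gamma)V/(f+\gamma V)$. Thus $\int(1-w)=0$ is (3), whose left side is strictly decreasing in $V$.

An equivalent form of (3) is $\int f/(f+\gamma V)=1/(1+\gamma)$. For AR(1) errors with $\sigma=1$, this integral equals
$$\{1+2\gamma V(1+\phi^2)+\gamma^2V^2(1-\phi^2)^2\}^{-1/2}.$$
Solving the quadratic and rescaling gives (4). ∎

**Proof of Theorem 1.** Fix $k\ge1$. Fix $a\in\mathcal A$ such that $\psi=ag$ is a cosine polynomial and $\rho=\gamma^{-1}\int a^2\in(0,1)$. Put
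$$\mathcal I=\sum_{i=0}^{k-1}\rho^i\int(1-a)^2g/f+\rho^k\int g/f .$$
Such functions $a$ approximate $a_*$ in $L^2$, so $1/\mathcal I$ can be made arbitrarily close to $V(\gamma)$. By monotone convergence, it suffices to prove the bound for bounded $\ell$, with $1/\mathcal I$ in place of $V(\gamma)$. Constants may now depend on $a$ and $k$.

Let $\epsilon=\epsilon_T\to0$ so slowly that
$$\epsilon^{-2k-1}=o\big(\min\{s/\sqrt T,\ \sqrt T\}\big).\tag{A.1}$$

*Step 1: normalisation and a family of designs.* Choose an orthogonal matrix $O$ such that $\Lambda=O\Sigma^{-1/2}$ satisfies $\Lambda e_1=\Theta_{11}^{1/2}e_1$. Let $R=\mathcal T_T(g)$. Replace the data $(y,X)$ by $(R^{-1/2}y,R^{-1/2}X\Lambda')$, keeping the same names.

The new coefficient vector $\theta$ satisfies $\beta=\Lambda'\theta$, so $\beta_1=\Theta_{11}^{1/2}\theta_1$. The error covariance is $\Psi=R^{-1/2}\mathcal T_T(f)R^{-1/2}$. Write $X=[x,Z]$, where $Z$ has $d=p-1$ columns, and put $A=R^{-1/2}\mathcal T_T(\psi)R^{-1/2}$. The matrices $A,\Psi,\Psi^{-1}$ have bounded norms. By (F1),
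$$\frac{\mathrm{tr}A^2}{d}\to\rho,\qquad \frac{\mathrm{tr}\{(I-A)\Psi^{-1}(I-A)\}}{T}\to\int(1-a)^2\frac gf,\qquad\frac{\mathrm{tr}\Psi^{-1}}T\to\int\frac gf.\tag{A.2}$$

Let $J$ be the adjacency matrix of the path on $\{0,1,\dots,k\}$. For $U=(U_1,\dots,U_k)\in\mathbb R^{d\times k}$, put
$$\bar U=\mathrm{diag}(1,U)\in\mathbb R^{p\times(k+1)},\qquad Q=\bar U'\bar U .$$
When $U'U=I$, the autocovariances
$$\Gamma_h=\Lambda^{-1}\big(g[h]I+\epsilon\psi[h]\,\bar UJ\bar U'\big)(\Lambda')^{-1}$$
define a member of $\mathcal D(\eta)$ for large $T$. Indeed, the spectral density is positive definite, $\psi$ has finite degree, and $\psi[h]=0$ for $|h|\le H$. Under this design the normalised matrix $X$ has law
$$P_U=N(0,\ I+\epsilon A\otimes\bar UJ\bar U').$$

*Step 2: a joint law with a Gaussian posterior.* Put $K=I-(I+\epsilon A\otimes J)^{-1}$, so that $\|K\|\le C\epsilon$. For arbitrary $U$, consider
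$$\exp\Big[-\tfrac12\Big\{d\|U\|_F^2+\epsilon\,\mathrm{tr}(A)\,\mathrm{tr}(JQ)+\|X\|_F^2-\langle X\bar U,K(X\bar U)\rangle\Big\}\Big].\tag{A.3}$$
Let $\nu$ be the probability law of $(U,X)$ with density proportional to (A.3) on $\{\|Z\|\le C_0\sqrt T\}$, where $C_0$ is large. Let $\nu'$ be the corresponding law on $\{\|Q-I\|\le1/2\}$. These laws have four properties.

(a) *$\nu$ and $\nu'$ are close.* We have $X\bar U=(x,ZU)$ and $\mathrm{tr}(JQ)=2\sum_{i=1}^{k-1}U_i'U_{i+1}$. Under $\nu$, given $Z$, the vector $(x,\sqrt d\,U)$ is therefore centred Gaussian with precision $I+O(\epsilon)$. Hence $Q\to I$ in probability. Under $\nu'$, given $U$, the matrix $X$ is centred Gaussian with precision $I+O(\epsilon)$, so (F3) applies. Both laws thus give probability $1-o(1)$ to the intersection of the two events, and their conditional laws on it coincide.

(b) *Under $\nu'$, $\sqrt T\|Q-I\|=O_P(1)$.* Integrating (A.3) over $X$ produces the factor $\det\{I-K(I\otimes Q)\}^{-1/2}$, and
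$$I-K(I\otimes Q)=(I+\epsilon A\otimes J)^{-1}\{I-\epsilon A\otimes J(Q-I)\}.$$
Since $\mathrm{tr}J=0$,
$$-\tfrac12\log\det\{I-\epsilon A\otimes J(Q-I)\}=\tfrac\epsilon2\mathrm{tr}(A)\mathrm{tr}(JQ)+O(\epsilon^2T\|Q-I\|^2).$$
The linear term cancels the second term of (A.3). Relative to independent $N(0,1/d)$ entries, $U$ therefore has density proportional to
$$1\{\|Q-I\|\le1/2\}\exp\{O(\epsilon^2T\|Q-I\|^2)\}.$$
For independent entries, Bernstein's inequality gives $P(\sqrt d\|Q-I\|>\lambda)\le Ce^{-c_0\lambda^2}$ when $\lambda\le\sqrt d$. So the displayed function tends to one in $L^1$, and (b) follows.

(c) *$\nu'$ is close to the law obtained by drawing $U$ from $\nu'$ and then $X$ from $P_{U^\circ}$, where $U^\circ=U(U'U)^{-1/2}$.* The two conditional precision matrices of $X$ are $I-(I\otimes\bar U)K(I\otimes\bar U')$ and the same expression at $U^\circ$. Their difference has rank $O(T)$ and norm at most $C\epsilon\|Q-I\|$. Apply (F2) and (b).

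(d) *Under $\nu$, $x=x^\circ+o_P(\sqrt T)$, where the law of $(x^\circ,Z)$ is close to standard Gaussian.* By the proof of (a), $x^\circ=\mathrm{Cov}(x\mid Z)^{-1/2}x$ is standard Gaussian, independent of $Z$, and within $o_P(\sqrt T)$ of $x$. It remains to show that the weak spikes in $Z$ are undetectable, as in Onatski, Moreira and Hallin (2013). By (a) and (c), we may work under the mixture of the laws $P_{U^\circ}$.

By rotation invariance, $U^\circ$ is uniform on orthonormal frames. Under $P_{U^\circ}$, $Z$ has covariance $I+D$, where $D=\epsilon A\otimes U^\circ J_0U^{\circ\prime}$ and $J_0$ is the lower right $k\times k$ block of $J$. Put $M=U^{\circ\prime}\tilde U^\circ$. The non-zero eigenvalues of $D\tilde D$ are those of $\epsilon^2A^2\otimes J_0MJ_0M'$. Hence (F5) gives
$$1+\chi^2\le\mathbb E\exp(C\epsilon^2T\|M\|_F^2)\to1,$$
because the $k^2$ entries of $\sqrt d\,M$ are uniformly sub-Gaussian.

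*Step 3: the posterior mean.* Under $\nu$, given $X$, the matrix $U$ is Gaussian with covariance at most $(2/d)I$. Its mean minimises the braces in (A.3).

Write the columns of this mean as $\epsilon^im_i$, $1\le i\le k$. At the mean, write the columns of $Y=(I+\epsilon A\otimes J)^{-1}(X\bar U)$ as $\epsilon^ir_i$, $0\le i\le k$. Then $K(X\bar U)=\epsilon AYJ$. The definition of $Y$ and the first-order conditions read, for $1\le i\le k$,
$$\begin{aligned}r_0&=x-\epsilon^2Ar_1,\\ m_i&=d^{-1}\{Z'A(r_{i-1}+\epsilon^2r_{i+1})-\mathrm{tr}(A)(m_{i-1}+\epsilon^2m_{i+1})\},\\ r_i&=Zm_i-A(r_{i-1}+\epsilon^2r_{i+1}),\end{aligned}$$
with $m_0=m_{k+1}=0$ and $r_{k+1}=0$.

Order the unknowns as $(r_0/\sqrt T,m_1,r_1/\sqrt T,\dots,m_k,r_k/\sqrt T)$. Up to $O(\epsilon^2)$, the matrix of this system is block unit lower triangular with bounded blocks, so its inverse is bounded. Setting $\epsilon=0$ and replacing $x$ by $x^\circ$ therefore changes the solution by $o_P(1)$. The resulting recursion is that of Lemma C.1. By (d), the conclusion of that lemma holds for $r_0,\dots,r_k$ under $\nu$.

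Define
$$\theta(U)=\Big(1,\ \sum_{i=1}^k(-\epsilon)^{-i}U_i'\Big)',\qquad \mu=T^{-1/2}X\,\mathbb E_\nu[\theta(U)\mid X].$$
Then
$$\sqrt T\mu=x+\sum_{i=1}^k(-1)^iZm_i=\sum_{i=0}^{k-1}(-1)^i(I-A)r_i+(-1)^kr_k+o_P(\sqrt T).$$
Lemma C.1 and (A.2) yield
$$\mu'\Psi^{-1}\mu\to\mathcal I\quad\text{in }\nu\text{-probability}.\tag{A.4}$$

*Step 4: priors on the model.* Fix $\vartheta\in\mathbb R$. Draw $U$ from $\nu'$ and use the design $P_{U^\circ}$. Apply Lemma C.2 to $v=\Lambda'\theta(U)$ with $\alpha=\epsilon^{k+1}$, and set $\beta=\vartheta v^*/\sqrt T$. Then $\beta_1=\vartheta\sqrt{\Theta_{11}/T}$ exactly.

Since $\|v\|\le C\epsilon^{-k}$ and $\|v\|_1\le\sqrt p\,\|v\|$, condition (A.1) gives $\mathbb E\|v^*\|_0=o(s)$ and $\mathbb E\|v^*\|^2=o(T)$. Thus $\beta\in\mathcal B(s)$ with probability $1-o(1)$. On the remaining event, replace $\beta$ by $\beta_1e_1$. For large $T$ this defines a prior on $\mathcal B(s)\times\mathcal D(\eta)$.

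We now alter the resulting law of the data three times, each time by $o(1)$ in total variation.

1. Condition on $(U,X)$ and replace the coefficient vector by $\vartheta v/\sqrt T$. Lemma C.2 applies with $B=\vartheta\Psi^{-1/2}X(\Lambda')^{-1}/\sqrt T$. Its norm is bounded with probability $1-o(1)$, and $\alpha\|v\|\to0$. Now $y\mid U,X\sim N(\vartheta X\theta(U)/\sqrt T,\Psi)$.
2. Replace the law of $(U,X)$ by $\nu$, using (a) and (c).
3. Integrate out $U$ given $X$. Then $y$ is Gaussian with mean $\vartheta\mu$. Its covariance exceeds $\Psi$ by a $T\times T$ matrix of norm $O(\epsilon^{-2k}/d)$. By (A.1) and (F2), this excess may be dropped.

The mixture is thus close to the law $\mathbb Q_\vartheta$ under which $X$ has its $\nu$-marginal and $y\mid X\sim N(\vartheta\mu,\Psi)$. We have
$$\log\frac{d\mathbb Q_\vartheta}{d\mathbb Q_0}=\vartheta\mu'\Psi^{-1}y-\frac{\vartheta^2}2\mu'\Psi^{-1}\mu .$$
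By (A.4), this family is locally asymptotically normal with information $\mathcal I$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) then states that, for any statistics $S_T$,
$$\sup_{F\subset\mathbb R\text{ finite}}\ \liminf_T\ \max_{\vartheta\in F}\mathbb E_{\mathbb Q_\vartheta}\ell(|S_T-\vartheta|)\ge\mathbb E\,\ell(|\xi|/\sqrt{\mathcal I}).$$
Take $S_T=\sqrt{T/\Theta_{11}}\,\hat b$. Since $\ell$ is bounded, each expectation on the left is within $o(1)$ of an average risk over the model. It is therefore at most the maximal risk plus $o(1)$. ∎

**Proof of Corollary 2.** Apply Theorem 1 to the midpoint of the interval, with $\ell(x)=1\{x>z'\sqrt{V_{\rm GLS}}\}$, and let $z'\downarrow z$. ∎

## B Proofs of Theorems 2 and 3

All bounds in this section are uniform over the model. We write $\eta_T$ for any quantity of the form $C\eta+o(1)$.

Summing over lags shows that the covariance of any stretch of the design is within $C\eta$ of $\mathcal T(g)\otimes\Sigma$ in operator norm. For small $\eta$, its spectrum therefore lies in $[1/C,C]$.

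The covariances of $(x_t,u_t)$ between different blocks have total Frobenius norm at most $T^Ce^{-c_0\log^2T}$. By (F2), making the blocks independent changes the law by $o(1/T)$ in total variation. This changes the normalised risk of a truncated estimator by $o(1)$. We therefore treat the blocks as independent. We then ignore truncation, which can only reduce the loss.

**Proof of Theorem 2.** Condition on the preliminary sample and put $\delta=\Sigma^{1/2}(\beta-\tilde\beta)$. Then $\tilde u_i=X_i\delta+u_i$, where $u_i$ is the error vector of block $i$. Also $\beta_1-\tilde\beta_1=v'\delta$ and $\|v\|^2=\Theta_{11}$. By Lemma C.3, $\mathbb E\|\delta\|^2\to0$. In this proof $\Gamma_h$ refers to the process $\Sigma^{-1/2}x_t$.

*Step 1: unbiasedness.* Since $c$ involves only the known lags,
$$\Delta:=\mathbb EG_i=L^{-1}\mathbb E\,X_i'\mathcal T_L(w)X_i-I .$$
By (F1) and (2), $\|\Delta\|\le\eta_T$. The sum in (5) has mean
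$$v'\Big\{\sum_{j<k}(-\Delta)^j(I+\Delta)+(-\Delta)^k\Big\}\delta=v'\delta .$$

*Step 2: moments of one block.* Put $\bar G_i=G_i-\Delta$ and $D=\mathcal T_L(w-c)$. Wick's formula gives
$$\mathbb E\bar G_i^2=L^{-2}\sum_{t,l,l',t'}D_{tl}D_{l't'}\big\{\mathrm{tr}(\Gamma_{l-l'})\Gamma_{t-t'}+\Gamma_{t-l'}\Gamma_{l-t'}\big\}.$$
The second part has norm $O(L^2)=o(p/L)$.

For a unit vector $z$, put $R_z=\mathrm{Cov}(X_iz)$, and let $\bar R=p^{-1}\sum_{j=1}^pR_{e_j}$. Both are within $C\eta$ of $\mathcal T_L(g)$. The quadratic form of the first part at $z$ is $pL^{-2}\mathrm{tr}(D\bar RDR_z)$. Hence
$$\|\mathbb E\bar G_i^2\|\le\frac pL\Big(\frac{\rho_*}\gamma+\eta_T\Big).\tag{B.1}$$
Similarly, let $\zeta_i^{(j)}=X_i'W_ju_i/L$. Then $\mathrm{Var}(z'\zeta_i^{(j)})=L^{-2}\mathrm{tr}(W_j\mathcal T_L(f)W_jR_z)$, so
$$\|\mathrm{Cov}\,\zeta_i^{(j)}\|\le\frac{\sigma_j^2+\eta_T}L,\qquad \sigma_j^2=\begin{cases}(1-\rho_*)V(\gamma),&j<k,\\ V_{\rm OLS},&j=k.\end{cases}\tag{B.2}$$
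Finally, by (F4), for any fixed $z$ the vectors $\bar G_iz$ and $X_i'W_jX_iz/L$ have covariance at most $C\|z\|^2L^{-1}I$.

*Step 3: remainder terms.* In (5), substitute $G_i=\Delta+\bar G_i$. Split the last factor into its mean, the centred part of $X_i'W_jX_i\delta/L$, and $\zeta_i^{(j)}$. Up to sign, every non-constant term is a U-statistic with kernel
$$\mathcal K=v'M_0\bar G_1M_1\cdots\bar G_lM_l\,\chi_{l+1},\qquad l\le k.$$
Here the $M$'s are powers of $\Delta$, and $\chi_{l+1}$ is a centred function of block $l+1$. It is either some $\zeta^{(j)}_{l+1}$, or has covariance at most $C_k\|\delta\|^2L^{-1}I$.

For symmetric $B$ we have $\bar GB\bar G\preceq\|B\|\bar G^2$. Integrating the blocks in reverse order gives
$$\mathbb E\mathcal K^2\le\Theta_{11}\,\|\mathbb E\bar G_1^2\|^l\,\|\mathrm{Cov}\,\chi\|\prod_i\|M_i\|^2.\tag{B.3}$$
The kernel is centred in each argument. Its U-statistic therefore has variance
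$$\frac1{n(n-1)\cdots(n-l)}\sum_\pi\mathbb E\,\mathcal K\mathcal K_\pi,\tag{B.4}$$
where $\mathcal K_\pi$ is $\mathcal K$ with its $l+1$ arguments permuted by $\pi$. Each summand is at most $\mathbb E\mathcal K^2$, and $p/(nL)\to\gamma$. So the terms containing $\Delta$ or $\delta$ have total $L^2$ norm at most $C_k(\eta_T+\|\delta\|)/\sqrt T$.

*Step 4: main terms.* The remaining kernels are $\mathcal K=v'\bar G_1\cdots\bar G_j\zeta_{j+1}^{(j)}$, $0\le j\le k$. Their U-statistics are degenerate of different orders, and hence uncorrelated. By (B.1)–(B.3), the identity permutation contributes at most $\Theta_{11}(\rho_*^j\sigma_j^2+C_k\eta_T)/T$ to (B.4).

Let $\pi$ be another permutation. If it moves $j+1$, then $u_{j+1}$ enters $\mathcal K\mathcal K_\pi$ linearly and the expectation vanishes. Otherwise write
$$\mathcal K=\sum v_{\alpha_0}(\bar G_1)_{\alpha_0\alpha_1}\cdots(\bar G_j)_{\alpha_{j-1}\alpha_j}(\zeta^{(j)}_{j+1})_{\alpha_j},$$
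and write $\mathcal K_\pi$ likewise with indices $\alpha'_0,\dots,\alpha'_j$. Expand over the at most $L^{4j+4}$ choices of time indices, whose coefficients are bounded, and apply Wick's formula.

Because the factors are centred, each pairing joins an unprimed index to a primed index belonging to the same block. The resulting graph consists of a path from $\alpha_0$ to $\alpha_0'$ and some cycles. After summation over the indices, the path gives a bounded bilinear form in $v$. Each cycle gives the trace of a bounded matrix, which is $O(p)$.

There are at most $j$ cycles. Equality requires the path to be a single edge and every cycle to have length two. The single edge forces $\pi(1)=1$, and so joins $\alpha_1$ to $\alpha_1'$. The two-cycle through these indices forces $\pi(2)=2$, and so on, until $\pi$ is the identity.

Any other $\pi$ therefore has at most $j-1$ cycles. Its contribution to (B.4) is $O(L^{4j+4}p^{j-1}/n^{j+1})=o(1/T)$.

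Finally,
$$\sum_{j=0}^k\rho_*^j\sigma_j^2=V(\gamma)+\rho_*^k\{V_{\rm OLS}-V(\gamma)\}.$$
Averaging over the preliminary sample and applying the triangle inequality in $L^2$ completes the proof. ∎

**Proof of Theorem 3.** We first exhibit a good feasible point of (6). Let $\bar\Sigma=\mathbb E X'\Omega^{-1}X/T_1$. By (F1), $\|\bar\Sigma-\Sigma/V_{\rm GLS}\|\le\eta_T$. Put
$$z_0=\Omega^{-1}X\bar\Sigma^{-1}e_1/T_1,\qquad r=X'z_0-e_1 .$$
The vector $r$ is centred and independent of $\hat S$. By (F4), $\mathbb Er_j^4\le C/T^2$ and
$$Tz_0'\Omega z_0\le\Theta_{11}(V_{\rm GLS}+C\eta)+o_P(1).\tag{B.5}$$
Let $r^\circ$ be the restriction of $r$ to $\hat S\cup\{j:|r_j|>\tau/\sqrt T\}$. By Lemma C.3,
$$\mathbb E\|r^\circ\|^2\le C\,\mathbb E|\hat S|/T+Cp/(T\tau^2)\to0 .$$
By Lemma C.4, with probability $1-o(1)$ and for all $v\in\mathbb R^p$,
$$v'r^\circ\le\lambda\|Xv\|+\tau T^{-1/2}\|v_{\hat S^c}\|_1,\qquad\lambda=C\|r^\circ\|/\sqrt T .$$
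The right side is the support function of the compact convex set
$$\{X'z_1+e:\ \|z_1\|\le\lambda,\ e_{\hat S}=0,\ \|e\|_\infty\le\tau/\sqrt T\}.$$
Hence $r^\circ=X'z_1+e$ for some such $z_1$ and $e$. The vector $z=z_0-z_1$ satisfies $X'z-e_1=r-r^\circ+e$, so it is feasible.

Since $\sqrt T\lambda=o_P(1)$, the bound (B.5) holds for $z$, and therefore for $\hat z$. For small $\eta$, the event $\mathcal G$ on which $\check b=\hat z'y$ thus has probability $1-o(1)$.

On $\mathcal G$, given $X$ and the preliminary sample, $\check b$ has variance $\hat z'\Omega\hat z$ and bias at most $2\tau\|\beta_{\hat S^c}\|_1/\sqrt T$. As $T\hat z'\Omega\hat z$ is bounded on $\mathcal G$, the variance contributes at most $V_{\rm GLS}+\eta_T$ to the normalised risk. By Lemma C.3, the squared bias contributes at most
$$C\tau^2s\,\mathbb E\|\beta_{\hat S^c}\|^2\le Cs^2\tau^5/T\to0 .$$
By (F4) and the Cauchy–Schwarz inequality, the complement of $\mathcal G$ contributes at most $CP(\mathcal G^c)^{1/2}\to0$.

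For the lower bound, take the reference design and $\beta=\vartheta\Theta e_1/\sqrt{T\Theta_{11}}$. By (F1) and (F4), this family is locally asymptotically normal with information $\int g/f$. Apply the minimax theorem stated in Section A. ∎

## C Proofs of auxiliary results

The first lemma is a linear case of state evolution for approximate message passing. Its proof uses the conditioning method of Bolthausen (2014) and Bayati and Montanari (2011).

**Lemma C.1.** Let $x\in\mathbb R^T$ and $Z\in\mathbb R^{T\times d}$ have independent standard normal entries, with $d/T\to\gamma$. Let $A$ be deterministic and symmetric, with bounded norm and $\mathrm{tr}A^2/d\to\rho>0$. Put $r_0=x$, $m_0=0$, and
$$m_{i+1}=d^{-1}\{Z'Ar_i-\mathrm{tr}(A)m_i\},\qquad r_{i+1}=Zm_{i+1}-Ar_i .$$
For fixed $i,j$ and deterministic matrices $B$ of bounded norm,
$$r_i'Br_j=1\{i=j\}\,\rho^i\,\mathrm{tr}B+o_P(T).$$

*Proof.* We construct, on an enlarged probability space, independent standard normal vectors $\xi_0=x,\zeta_1,\xi_1,\zeta_2,\dots$ such that
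$$r_i=\rho^{i/2}\xi_i+o_P(\sqrt T)\quad(i\ge0),\qquad m_i=\rho^{i/2}\zeta_i/\sqrt d+o_P(1)\quad(i\ge1).$$
This implies the lemma.

Suppose these representations hold up to index $i$. Then $Ar_0,\dots,Ar_i$ are asymptotically orthogonal, with $\|Ar_j\|^2/d\to\rho^{j+1}$. So are $m_1,\dots,m_i$, with $\|m_j\|^2\to\rho^j$.

Let $P$ and $\Pi$ be the projections on $\mathrm{span}(Ar_0,\dots,Ar_{i-1})$ and $\mathrm{span}(m_1,\dots,m_i)$. So far the recursion has revealed only $x$, $PZ$ and $Z\Pi$. Given the past, $P^\perp Z\Pi^\perp$ has the law of $P^\perp\tilde Z\Pi^\perp$, with $\tilde Z$ an independent copy of $Z$. Decompose
$$Z'Ar_i=\Pi Z'Ar_i+\Pi^\perp Z'PAr_i+\Pi^\perp Z'P^\perp Ar_i .$$
For $1\le j\le i$,
$$m_j'Z'Ar_i=(r_j+Ar_{j-1})'Ar_i=1\{j=i\}\rho^i\,\mathrm{tr}A+o_P(T).$$
So the first term is $\mathrm{tr}(A)m_i+o_P(T)$. The second is $o_P(T)$, since $PAr_i=o_P(\sqrt T)$ and $\|Z\|=O_P(\sqrt T)$. The third equals $\|P^\perp Ar_i\|\,\Pi^\perp\zeta_{i+1}$, where $\zeta_{i+1}$ is standard normal and independent of the past, and $\Pi\zeta_{i+1}=O_P(1)$. This gives the representation of $m_{i+1}$.

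Now add $Ar_i$ to the range of $P$. For $0\le j\le i$,
$$(Ar_j)'Zm_{i+1}=\{d\,m_{j+1}+\mathrm{tr}(A)m_j\}'m_{i+1}=1\{j=i\}\,d\rho^{i+1}+o_P(T).$$
Hence $PZm_{i+1}=Ar_i+o_P(\sqrt T)$. Also $Z\Pi m_{i+1}=o_P(\sqrt T)$, and $P^\perp Z\Pi^\perp m_{i+1}=\|\Pi^\perp m_{i+1}\|P^\perp\xi_{i+1}$ for a new standard normal vector $\xi_{i+1}$. This gives the representation of $r_{i+1}$. ∎

The next lemma uses random rounding in the manner of Maurey (Pisier, 1981), and shows that the rounding cannot be detected.

**Lemma C.2.** For $v\in\mathbb R^p$ and $\alpha>0$, there is a random vector $v^*$ with
$$v_1^*=v_1,\qquad\mathbb E\|v^*\|_0\le1+\|v\|_1/\alpha,\qquad\mathbb E\|v^*\|^2\le\|v\|^2+\alpha\|v\|_1 .$$
Moreover, for every matrix $B$ with $\alpha\|B\|\le1$, the mixture of $N(Bv^*,I)$ satisfies
$$1+\chi^2\le\exp(\|B\|^4\alpha^2\|v\|^2)$$
relative to $N(Bv,I)$.

*Proof.* Independently for each $j\ge2$ with $|v_j|<\alpha$, let $v_j^*=\alpha\,\mathrm{sign}(v_j)$ with probability $|v_j|/\alpha$, and $v_j^*=0$ otherwise. Leave the other coordinates unchanged. Then $\zeta=v^*-v$ has independent centred coordinates, with $|\zeta_j|\le\alpha$ and $\mathbb E\zeta_j^2\le\alpha|v_j|$. The first three claims follow.

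For each integer $l\ge1$,
$$\mathbb E(\zeta'B'B\tilde\zeta)^l=\big\langle\mathbb E\zeta^{\otimes l},(B'B)^{\otimes l}\,\mathbb E\zeta^{\otimes l}\big\rangle\le\|B\|^{2l}\,\mathbb E(\zeta'\tilde\zeta)^l .$$
By (F5) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$,
$$1+\chi^2\le\prod_j\mathbb E\exp(\|B\|^2\zeta_j\tilde\zeta_j)\le\prod_j\big(1+\|B\|^4\alpha^2v_j^2\big).\qquad∎$$

**Lemma C.3.** The preliminary estimate satisfies
$$\mathbb E|\hat S|\le s+\frac{Cp}{\tau^4},\qquad\mathbb E\|\beta_{\hat S^c}\|^2\le\frac{Cs\tau^3}T,\qquad\mathbb E\|\tilde\beta-\beta\|^2\le C\Big(\frac{s\tau^3}T+\frac1\tau\Big).$$

*Proof.* Since $\Gamma_0=\Sigma$, we have $\mathbb Eb^0=\beta$. By (F4) and $\|\beta\|\le1$, $\mathbb E(b_j^0-\beta_j)^4\le C/n_0^2$.

If $\beta_j=0$, then $P(j\in\hat S)\le C/\tau^4$ and $\mathbb E\tilde\beta_j^2\le C/(n_0\tau^2)$.

If $|\beta_j|>2\tau/\sqrt{n_0}$, Chebyshev's inequality gives $\beta_j^2P(j\notin\hat S)\le C/n_0$. For the other non-zero coordinates, $\beta_j^2\le4\tau^2/n_0$. In either case,
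$$\mathbb E(\tilde\beta_j-\beta_j)^2\le C/n_0+\beta_j^2P(j\notin\hat S).$$
Sum over $j$ and use $n_0\ge T/\tau$. ∎

The last lemma is an inequality of the type introduced by Kashin (1977).

**Lemma C.4.** In the setting of Theorem 3, with probability tending to one,
$$\|v\|\le CT^{-1/2}\big(\|Xv\|+\|v_{\hat S^c}\|_1\big)\qquad\text{for all }v\in\mathbb R^p .$$

*Proof.* For a unit vector $v$, the covariance of $Xv$ is bounded below. Hence $P(\|Xv\|\le c_1\sqrt T)\le e^{-c_2T}$ for some $c_1,c_2>0$. By (F3), we may assume $\|X\|\le C_1\sqrt T$.

For small $c_3>0$, the unit vectors with at most $2\lceil c_3T\rceil$ non-zero entries have a net of mesh $c_1/(2C_1)$ and size at most $e^{c_2T/2}$. By a union bound, with probability tending to one, $\|Xv\|\ge c_1\sqrt T\|v\|/2$ for all vectors of this sparsity. By Lemma C.3, we may also assume $|\hat S|\le c_3T$.

For general $v$, let $v^{(1)}$ keep the coordinates in $\hat S$ and the $\lceil c_3T\rceil$ largest remaining coordinates in absolute value. Put $v^{(2)}=v-v^{(1)}$. Then
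$$\|v^{(2)}\|\le\frac{\|v_{\hat S^c}\|_1}{\sqrt{c_3T}},\qquad \frac{c_1\sqrt T}2\,\|v^{(1)}\|\le\|Xv\|+C_1\sqrt T\,\|v^{(2)}\| .$$
Combining the two bounds proves the lemma. ∎
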